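\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newcommand{\We}{\mathrm{We}}
\newcommand{\Hc}{H(\curl;\Omega)}
\newcommand{\R}{\mathbb R}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Optimality conditions for steady second grade fluids\\[1mm] with Dirichlet boundary conditions and large controls}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the distributed optimal control of steady plane flows of a second grade fluid with no-slip walls. The known first order conditions require the optimal control to be small compared with the square of the viscosity. We prove Fritz John conditions for data of any size when the curl of the optimal control is bounded. More generally, it suffices that this curl belong to $L^r$ for some $r\ge2$ larger than the Weissenberg number of the optimal flow at its saddle points. The adjoint state is in $H^1$ if this number is less than $2/3$, and in $L^2$ if it is less than $2$. Both thresholds are optimal. The conditions hold in qualified form for almost every value of the bound on the controls.
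\end{abstract}

\section{Introduction}

Second grade fluids are among the simplest viscoelastic models that account for normal stress effects. In a bounded domain $\Omega\subset\R^2$ with boundary $\Gamma$, their steady flows satisfy
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta y+\curl\sigma(y)\times y+\nabla\pi=u&\mbox{in }\Omega,\\[1mm]
\dv y=0&\mbox{in }\Omega,\\[1mm]
y=0&\mbox{on }\Gamma,
\end{array}\right.
\end{equation}
where $\sigma(y)=y-\alpha\Delta y$. Here $y$ is the velocity, $\pi$ the pressure, $u$ a body force, $\nu>0$ the viscosity and $\alpha>0$ the viscoelastic parameter. Cioranescu and Ouazar \cite{CO} and Girault and Scott \cite{GS} showed that a solution exists for every force in $\Hc=\{u\in L^2(\Omega)\mid\curl u\in L^2(\Omega)\}$. Uniqueness is known for small forces.

Given $\lambda\ge0$, a target $y_d\in L^2(\Omega)$ and a nonempty convex set $U_{ad}\subset\Hc$, we consider
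$$
(P_\alpha)\ \left\{\begin{array}{ll}
\mbox{minimize}&J(u,y)=\tfrac12\|y-y_d\|_2^2+\tfrac\lambda2\|u\|_2^2\\[1mm]
\mbox{subject to}&(u,y)\in U_{ad}\times H^3(\Omega)\ \mbox{and}\ \eqref{state}.
\end{array}\right.
$$
Arada \cite{A} proved that $(P_\alpha)$ has a solution when $U_{ad}$ is closed and bounded. The main theorem of that paper, \cite[Theorem 2.2]{A}, gives first order conditions, with an adjoint state in $H^1(\Omega)$, for optimal controls such that
\begin{equation}\label{small}
\bar\kappa\,N(\bar u)<\nu^2,\qquad\mbox{where }N(u)=\|u\|_2+\alpha\|\curl u\|_2
\end{equation}
and $\bar\kappa$ depends only on $\Omega$. Uniqueness of the adjoint state is left open there. Arada and Cipriano \cite{AC1} treat the steady problem with Navier-slip conditions, again for small controls. For unsteady flows with slip conditions no smallness is needed \cite{AC2}, and the later work known to us concerns unsteady flows \cite{ACC,K,TC}. We know of no optimality system for $(P_\alpha)$ beyond \eqref{small}.

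For steady Navier-Stokes equations, large data can be handled despite the possible multiplicity of states; see Abergel and Casas \cite{AbC}, and \cite{A13} for shear-dependent viscosities. Those systems are elliptic. In \eqref{state}, by contrast, $\omega=\curl\sigma(y)$ solves the transport equation
$$
\gamma\omega+y\cdot\nabla\omega=\gamma\curl y+\curl u,\qquad\gamma=\tfrac\nu\alpha .
$$
Linearization produces a term $z\cdot\nabla\omega$, which loses one derivative. To compensate, one needs the inverse of $\gamma-y\cdot\nabla$ to preserve one derivative. The usual Sobolev theory of steady transport gives this when $\|\nabla y\|_\infty$ is small compared with $\gamma$ \cite{GT}. For large $y$ the solution may fail to be in $H^1$ even if all the data are smooth. Thus smallness cannot simply be traded for smoothness in the argument of \cite{A}.

Our approach is to measure this derivative in $L^q$ with $q$ close to $1$. The gradient of the flow of $y$ grows subexponentially in $L^1$, however large $y$ is. Consequently $(\gamma-y\cdot\nabla)^{-1}$ always maps $H^2_0$ into $W^{1,q}_0$ for some $q>1$, and the admissible $q$ depend only on the saddle points of $y$. We then write \eqref{state} as a fixed point equation for a compact map, and prove that this map is differentiable at the optimal pair. This suffices for a multiplier rule, and the controls need not be regularized.

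Several ingredients have predecessors. That the maximal Lyapunov exponent of a plane incompressible flow is determined by its stagnation points is known; see Shvidkoy and Latushkin \cite{SL}, where the moving frame used below also appears. For $C^\infty$ flows on closed surfaces, subexponential growth in $L^1$ follows from the entropy results of Young \cite{Y} and Kozlovski \cite{Ko}. Linear growth on invariant sets away from stagnation points is proved in \cite{BCM}. We need a global bound for $C^1$ fields with arbitrary stagnation sets, and we prove it directly. The loss of smoothness at saddle points is familiar for viscoelastic stresses \cite{R,TS}. Deriving multipliers from differentiability at one point by a fixed point theorem is an idea of Halkin \cite{H}. Obtaining qualified conditions from a monotone value function goes back to Clarke \cite{C}.

Section 2 contains the statements. Section 3 fixes the notation and gives the transport estimates. The fixed point form of the state equation is introduced in Section 4 and differentiated in Section 5. The adjoint equation is studied in Section 6, and the main results are proved in Section 7.

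\section{Statement of the main results}

As in \cite{A}, $\Omega$ is bounded and simply connected, $\Gamma$ is of class $C^{2,1}$, and $V=\{v\in H^1_0(\Omega)\mid\dv v=0\}$. We write $q'$ for the exponent conjugate to $q$, and $\nabla^\perp\varphi=(\partial_2\varphi,-\partial_1\varphi)$. Local solutions of $(P_\alpha)$ are understood in the topology of $\Hc\times V$.

Every state belongs to $H^3(\Omega)\subset C^1(\overline\Omega)$, so we may set
$$
\mu(y)=\max\Big\{\sqrt{(-\det\nabla y(x))^+}\ \Big|\ x\in\overline\Omega,\ y(x)=0\Big\},\qquad \We(y)=\frac{\alpha\,\mu(y)}\nu .
$$
Thus $\mu(y)$ is the largest eigenvalue of $\nabla y$ at a hyperbolic stagnation point, and is zero if there is no such point. The number $\We(y)$ is the corresponding Weissenberg number. We replace \eqref{small} by the following condition on $(\bar u,\bar y)$:
$$
(H_r)\qquad\qquad 2\le r<\infty,\qquad\curl\bar u\in L^r(\Omega),\qquad\We(\bar y)<r .
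$$
The adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-\nu\Delta p-\curl\sigma(\bar y)\times p+\curl\sigma(\bar y\times p)+\nabla\pi=f&\mbox{in }\Omega,\\[1mm]
\dv p=0&\mbox{in }\Omega,\\[1mm]
p=0&\mbox{on }\Gamma .
\end{array}\right.
\end{equation}
Its solutions are defined by transposition (Definition \ref{defadj}). Those that lie in $V$ are exactly the weak solutions of \cite{A}.

\begin{theorem}\label{main}
Let $(\bar u,\bar y)$ be a local solution of $(P_\alpha)$ satisfying $(H_r)$ for some $r$. Then there exist $\lambda_0\in\{0,1\}$ and a solution $\bar p=\nabla^\perp\bar\varphi$ of \eqref{adj} with $f=\lambda_0(\bar y-y_d)$ such that $(\lambda_0,\bar p)\ne(0,0)$ and
\begin{equation}\label{vi}
(\bar\varphi,\curl(u-\bar u))+\lambda_0\lambda\,(\bar u,u-\bar u)\ge0\qquad\mbox{for all }u\in U_{ad}.
\end{equation}
Moreover:

$i)$ $\bar\varphi\in W^{1,q}_0(\Omega)$ whenever $1<q<\infty$ and $\We(\bar y)<q'$. In particular, if $\We(\bar y)<2$, then $\bar p\in L^2(\Omega)$ and \eqref{vi} reads $(\bar p+\lambda_0\lambda\bar u,u-\bar u)\ge0$.

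$ii)$ If $\We(\bar y)<\frac23$, then $\bar p\in V$.
\end{theorem}

Condition $(H_2)$ asks for no regularity beyond $\Hc$. It holds, for instance, for flows of any size without saddle points. The next result gives two criteria that do not involve the state.

\begin{corollary}\label{cor}
$i)$ If $\curl u\in L^\infty(\Omega)$ for every $u\in U_{ad}$, then Theorem \ref{main} applies to every local solution of $(P_\alpha)$, with no restriction on $\nu$, $\alpha$, $\lambda$, $y_d$ or the size of $U_{ad}$.

$ii)$ There is $c_0>0$, depending only on $\Omega$, such that for arbitrary $U_{ad}$ Theorem \ref{main} applies, with $\bar p\in V$, whenever $c_0\min(1,\sqrt\alpha)\,N(\bar u)<\nu^2$.
\end{corollary}

For given $\nu$ and bounded $U_{ad}$, part $ii)$ covers all solutions once $\alpha$ is small enough. Condition \eqref{small} does not have this property.

We next discuss the multiplier $\lambda_0$. A solution $(\bar u,\bar y)$ of \eqref{state} satisfying $(H_r)$ is called {\em nondegenerate} if $p=0$ is the only solution of \eqref{adj} with $f=0$.

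\begin{theorem}\label{qual}
$i)$ If the pair in Theorem \ref{main} is nondegenerate, then $\lambda_0=1$ and $\bar p$ is the unique solution of its adjoint equation.

$ii)$ There is $\bar\kappa>0$, depending only on $\Omega$, such that every solution $(\bar u,\bar y)$ of \eqref{state} satisfying \eqref{small} has $\We(\bar y)<\frac23$ and is nondegenerate.

$iii)$ Let $U\subset\Hc$ be a convex set containing $0$ such that $\{t\curl u\mid t\ge0,\ u\in U\}$ is dense in $L^2(\Omega)$, and let $U_{ad}=MU$. For almost every $M>0$, Theorem \ref{main} holds with $\lambda_0=1$ at every global solution that satisfies $(H_r)$ for some $r$.
\end{theorem}

Parts $i)$ and $ii)$ recover \cite[Theorem 2.2]{A} and add the uniqueness of the adjoint state. Part $iii)$ and Corollary \ref{cor} apply, for example, to
$$
U_{ad}=\{u\in\Hc\mid\|u\|_2\le M,\ \|\curl u\|_\infty\le M\}.
$$
For this set, any $\nu,\alpha,\lambda,y_d$ and almost every $M$, all optimal pairs satisfy the qualified optimality system.

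Our last result shows that the thresholds in parts $i)$ and $ii)$ of Theorem \ref{main} cannot be raised.

\begin{theorem}\label{sharp}
Fix $\Omega$, $\alpha$ and $\lambda$. For every $W\ge\frac23$ outside a locally finite set, there exist $\nu>0$, $y_d\in L^2(\Omega)$ and a closed bounded convex set $U_{ad}\subset\Hc$ with nonempty interior such that the following holds. Problem $(P_\alpha)$ has a unique solution $(\bar u,\bar y)$. It is smooth and nondegenerate, and $\We(\bar y)=W$. Its adjoint state is not in $H^1(\Omega)$, and is not in $L^q(\Omega)$ for any $1<q<\infty$ with $q'\le W$.
\end{theorem}

\begin{remark}
By Theorem \ref{sharp}, the statement of \cite[Theorem 2.2]{A} becomes false if \eqref{small} is simply deleted, even if $\lambda_0=0$ is allowed. Adjoint states outside $H^1(\Omega)$ are therefore unavoidable. One case is not settled here: $\We(\bar y)\ge2$ and $\curl\bar u$ belongs to no $L^r(\Omega)$ with $r>\We(\bar y)$. Our estimates then do not make $\curl\sigma(\bar y)\times p$ integrable.
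\end{remark}

\section{Notation, assumptions and preliminary results}

\subsection{Functional setting}

The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $(f,g)=\int_\Omega f\cdot g$ whenever the product is integrable. Constants $c$ depend only on $\Omega$, while constants $C$ may depend on all the fixed data. Throughout, $\gamma=\nu/\alpha$. For a scalar $\omega$ we have $\omega\times z=\omega(-z_2,z_1)$, so that
\begin{equation}\label{ibp}
(w,\nabla^\perp\varphi)=(\curl w,\varphi),\qquad(\omega\times z,\nabla^\perp\varphi)=-(\omega z,\nabla\varphi)
\end{equation}
for test functions $\varphi$. We equip $V$ with the scalar product $\langle z,v\rangle=(z,v)+\alpha(\nabla z,\nabla v)$. Since $\Omega$ is simply connected, $\nabla^\perp$ is an isomorphism from $H^2_0(\Omega)$ onto $V$. We write $v=\nabla^\perp\theta_v$. Set
$$
V_2=\{z\in V\mid\curl\sigma(z)\in L^2(\Omega)\},\qquad V_\infty=\{z\in V\mid\curl\sigma(z)\in L^\infty(\Omega)\}.
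$$
Stokes regularity gives (see \cite[Lemma 3.1 and the proof of Proposition 4.2]{A})
\begin{equation}\label{H3}
V_2=V\cap H^3(\Omega),\qquad\|z\|_{H^3}\le c\,\|\curl\Delta z\|_2\quad\mbox{for }z\in V_2 .
\end{equation}
Define $B:L^2(\Omega)\to V$ by $\langle B\zeta,v\rangle=(\zeta,\theta_v)$ for all $v\in V$. Then $z=B\zeta$ if and only if $z\in V$ and $\curl\sigma(z)=\zeta$. Hence $B$ is an isomorphism onto $V_2$, and is compact as an operator into $V$.

\subsection{Auxiliary results}

For $y\in V$ and $\xi\in L^2(\Omega)$, the expression $y\cdot\nabla\xi$ means the distribution $\dv(\xi y)$. We use the following result of Girault and Scott \cite{GS}.

\begin{lemma}\label{GSlem}
Let $y\in V$. For every $g\in L^2(\Omega)$, the equation $\gamma\omega+y\cdot\nabla\omega=g$ has a unique solution $\omega=R_yg$ in $L^2(\Omega)$. If $\xi$, $\eta$, $y\cdot\nabla\xi$ and $y\cdot\nabla\eta$ belong to $L^2(\Omega)$, then $(y\cdot\nabla\xi,\eta)=-(y\cdot\nabla\eta,\xi)$.
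\end{lemma}

In particular, $\gamma\|R_yg\|_2^2=(g,R_yg)$ and $R_y^*=R_{-y}$.

Let now $y\in V_2$. By extending its stream function, we regard $y$ as a compactly supported divergence-free field in $H^3(\R^2)\subset C^1(\R^2)$. Its flow $X_t$ consists of area preserving $C^1$ diffeomorphisms. They fix the points of $\Gamma$ and therefore preserve $\Omega$. By uniqueness in Lemma \ref{GSlem},
\begin{equation}\label{laplace}
R_{\pm y}\,g=\int_0^\infty e^{-\gamma t}\,g\circ X_{\mp t}\,dt .
\end{equation}

\begin{lemma}\label{cont}
Let $2\le r<\infty$. The map $(y,g)\mapsto R_yg$ is continuous from $V\times L^r(\Omega)$ to $L^r(\Omega)$, and $\gamma\|R_yg\|_r\le\|g\|_r$.
\end{lemma}

\begin{proof}
Let $y_k\to y$ in $V$ and $g\in L^2(\Omega)$. The sequence $R_{y_k}g$ is bounded in $L^2(\Omega)$, and its weak cluster points solve the equation for $y$. Hence it converges weakly to $R_yg$. The identity $\gamma\|R_{y_k}g\|_2^2=(g,R_{y_k}g)$ shows that the convergence is strong. Taking smooth $y_k$, we obtain the bound, for $2\le r\le\infty$, from \eqref{laplace} and Fatou's lemma. For bounded $g$, convergence in $L^r(\Omega)$ follows by interpolation. Density and the uniform bound give the general case.
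\end{proof}

The next estimate is the one that removes the smallness assumption.

\begin{lemma}\label{flow}
Let $y\in V_2$, $\mu=\mu(y)$ and $\varepsilon>0$. There is a constant $C$ such that
$$
\|DX_t\|_q\le C\,e^{(\mu/q'+\varepsilon)t}\qquad\mbox{for all }t\ge0\mbox{ and }1\le q\le\infty .
$$
\end{lemma}

\begin{proof}
Let $Z=\{x\in\overline\Omega\mid y(x)=0\}$ and $\Lambda=\max_{\overline\Omega}|\nabla y|$, where $\nabla y$ is the Jacobian matrix and $|\cdot|$ the operator norm. For $x\in\Omega\setminus Z$ and $t\in\R$, put
$$
\rho_t(x)=\frac{|y(X_tx)|}{|y(x)|}.
$$
Since $y(X_tx)=DX_t(x)y(x)$, we have $\rho_t\le|DX_t|\le e^{\Lambda|t|}$. We first estimate $\rho_t$, and then bound $DX_t$ in terms of it.

\medskip\noindent{\it Step 1. A pointwise bound for $\rho_t$.} Put $m(x)=\sqrt{(-\det\nabla y(x))^+}$. Fix $\beta>0$ and let $\Sigma=\{x\in Z\mid m(x)\ge\beta\}$. This set is compact and consists of nondegenerate zeros of $y$, which are isolated in $Z$. Thus $\Sigma$ is finite and $Z\setminus\Sigma$ is compact. We claim that, for every $\beta_1>\beta$,
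\begin{equation}\label{rho}
\rho_t(x)\le C\Big(e^{\beta_1|t|}+\sum_{a\in\Sigma}\frac1{|x-a|}\Big).
\end{equation}
Replacing $y$ by $-y$ if necessary, we may assume $t\ge0$.

For $x\in Z$, the matrix $A=\nabla y(x)$ is trace-free, so $A^2=-(\det A)I$. Therefore
$$|DX_t(x)|=|e^{tA}|\le(1+\Lambda t)e^{m(x)t}.$$
Choose $\tau>0$ with $(1+\Lambda\tau)e^{\beta\tau}<e^{\beta_1\tau}$. By continuity, $Z\setminus\Sigma$ has a relatively open neighborhood $O$ in $\overline\Omega$ such that $\overline O\cap\Sigma=\emptyset$ and $|DX_\tau|\le e^{\beta_1\tau}$ on $O$. The compact set $X_\tau(\overline O)\setminus O$ contains no zero of $y$, so $|y|\ge\delta$ on it for some $\delta>0$.

Let $x\in O\setminus Z$ and $n=\lfloor t/\tau\rfloor$. If $X_{k\tau}x\in O$ for all $0\le k\le n$, then $\rho_t(x)\le e^{\Lambda\tau}e^{\beta_1t}$. Otherwise, the first $k\le n$ with $X_{k\tau}x\notin O$ satisfies
$$\delta\le|y(X_{k\tau}x)|\le e^{\beta_1k\tau}|y(x)|,$$
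whence $\rho_t(x)\le\delta^{-1}\|y\|_\infty e^{\beta_1t}$. Finally, the only zeros of $y$ in $\overline\Omega\setminus O$ are the nondegenerate zeros in $\Sigma$. So for $x\notin O$ we have $\rho_t(x)\le\|y\|_\infty/|y(x)|\le C(1+\sum_{a\in\Sigma}|x-a|^{-1})$. This proves \eqref{rho}.

\medskip\noindent{\it Step 2. Norms of $\rho_t$.} If $\beta>\mu$, then $\Sigma$ is empty and \eqref{rho} is a uniform bound. If instead $\beta<\beta_1=\varepsilon$, we combine \eqref{rho} with $\rho_t\le e^{\Lambda|t|}$ and with
$$
\int_\Omega\min\big(|x-a|^{-2},e^{2\Lambda|t|}\big)\,dx\le C(1+|t|).
$$
These two choices give
\begin{equation}\label{rhonorm}
\|\rho_t\|_{L^\infty(\Omega\setminus Z)}\le Ce^{(\mu+\varepsilon)|t|},\qquad\|\rho_t\|_{L^2(\Omega\setminus Z)}\le Ce^{\varepsilon|t|}.
\end{equation}

\noindent{\it Step 3. The full gradient.} Fix $x\in\Omega\setminus Z$ and a unit vector $\xi_0$. The vectors $Y(t)=y(X_tx)$ and $\xi(t)=DX_t(x)\xi_0$ solve the same linear system, with trace-free matrix $A(t)=\nabla y(X_tx)$. Hence $d=\xi\cdot Y^\perp$ is constant, where $Y^\perp=(-Y_2,Y_1)$. Write
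$$
\xi=aY+d\,\frac{Y^\perp}{|Y|^2},\qquad a=\frac{\xi\cdot Y}{|Y|^2}.
$$
Then
$$
a'=\frac{(\xi-aY)\cdot(A+A^\top)Y}{|Y|^2},\qquad\mbox{so}\qquad|a'|\le\frac{2\Lambda|d|}{|Y|^2}.
$$
Since $|d|\le|Y(0)|$ and $|a(0)|\le|Y(0)|^{-1}$, we get
$$
|\xi(t)|\le\frac{|Y(t)|}{|Y(0)|}+\frac{|Y(0)|}{|Y(t)|}+2\Lambda\int_0^t\frac{|Y(t)|\,|Y(0)|}{|Y(s)|^2}\,ds .
$$
In other words,
$$
|DX_t|\le\rho_t+\rho_{-t}\circ X_t+2\Lambda\int_0^t(\rho_{t-s}\,\rho_{-s})\circ X_s\,ds\qquad\mbox{in }\Omega\setminus Z .
$$
Almost everywhere on $Z$ we have $\nabla y=0$, and thus $DX_t=I$. As the flow preserves area, \eqref{rhonorm} and the Cauchy-Schwarz inequality yield
$$
\|DX_t\|_\infty\le C(1+t)e^{(\mu+\varepsilon)t},\qquad\|DX_t\|_1\le C(1+t)e^{\varepsilon t}.
$$
Since $\varepsilon$ is arbitrary, the lemma follows by interpolation.
\end{proof}

\begin{lemma}\label{reg}
Let $y\in V_2$.

$i)$ If $1<q<\infty$ and $\We(y)<q'$, then $R_{-y}$ is compact from $H^2_0(\Omega)$ to $W^{1,q}_0(\Omega)$.

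$ii)$ If $\We(y)<\frac23$, then $R_{-y}$ maps $W^{2,k}_0(\Omega)$ into $H^2_0(\Omega)$ for some $2<k<\infty$.
\end{lemma}

\begin{proof}
$i)$ The hypothesis means that $\mu/q'<\gamma$. Choose $q<m<\infty$ and $\varepsilon>0$ with $\mu/m'+\varepsilon<\gamma$, and let $\frac1k=\frac1q-\frac1m$. For $\theta\in C_c^\infty(\Omega)$, the function $\theta\circ X_t$ belongs to $C^1_c(\Omega)$, and
\begin{equation}\label{W1q}
\|\nabla(\theta\circ X_t)\|_q\le\|DX_t\|_m\|\nabla\theta\|_k\le Ce^{(\mu/m'+\varepsilon)t}\|\nabla\theta\|_k .
\end{equation}
By \eqref{laplace} and density, $R_{-y}$ is bounded from $W^{1,k}_0(\Omega)$ to $W^{1,q}_0(\Omega)$. It remains to note that $H^2_0(\Omega)$ is compactly embedded in $W^{1,k}_0(\Omega)$.

$ii)$ Now $\frac32\mu<\gamma$. Choose $2<m<\infty$ and $\varepsilon>0$ with $\beta:=(2-\frac1m)\mu+2\varepsilon<\gamma$, and let $\frac1k=\frac12-\frac1m$. Lemma \ref{flow} gives $\|DX_t\|_\infty+\|DX_t\|_{2m}^2\le Ce^{\beta t}$.

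Let $y_n$ be mollifications of $y$ on $\R^2$, with flows $X^n_t$. The fields $y_n$ are divergence-free, are bounded in $W^{2,k}(\R^2)$, and converge to $y$ in $C^1$. Hence $X^n_t\to X_t$ in $C^1$, locally uniformly in $t$. By variation of constants,
$$
D^2X^n_t=\int_0^t(DX^n_{t-s}\circ X^n_s)\,(D^2y_n\circ X^n_s)\,[DX^n_s,DX^n_s]\,ds .
$$
We apply H\"older's inequality on $\Omega$ and let $n\to\infty$. This shows that $X_t\in H^2(\Omega)$ and
$$
\|D^2X_t\|_2\le C\int_0^t\|DX_{t-s}\|_\infty\|DX_s\|_{2m}^2\,ds\le Cte^{\beta t}.
$$
For $\theta\in C_c^\infty(\Omega)$, it follows that $\theta\circ X_t\in H^2_0(\Omega)$ and
$$
\|D^2(\theta\circ X_t)\|_2\le\|D^2\theta\|_k\|DX_t\|_{2m}^2+\|\nabla\theta\|_\infty\|D^2X_t\|_2\le C(1+t)e^{\beta t}\|\theta\|_{W^{2,k}}.
$$
We conclude again by \eqref{laplace} and density.
\end{proof}

\section{State equation}

\begin{definition}
Let $u\in\Hc$. A solution of \eqref{state} is a field $y\in V_2$ such that
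\begin{equation}\label{weak}
\nu(\nabla y,\nabla v)+(\curl\sigma(y)\times y,v)=(u,v)\qquad\mbox{for all }v\in V .
\end{equation}
\end{definition}

Define $\Phi:\Hc\times V\to V$ by
$$
\Phi(u,y)=BR_y(\gamma\curl y+\curl u).
$$
By Lemma \ref{cont} and the compactness of $B$, the map $\Phi$ is continuous and sends bounded sets to relatively compact sets.

\begin{proposition}\label{fixed}
Let $(u,y)\in\Hc\times V$. Then $y$ solves \eqref{state} if and only if $y=\Phi(u,y)$. In this case
\begin{equation}\label{apriori}
\|\nabla y\|_2+\alpha\|y\|_{H^3}\le\frac c\nu N(u),\qquad\We(y)\le\frac c{\nu^2}\min(1,\sqrt\alpha)\,N(u).
\end{equation}
If moreover $\curl u\in L^r(\Omega)$ with $2\le r<\infty$, then $\curl\sigma(y)\in L^r(\Omega)$.
\end{proposition}

\begin{proof}
Both properties imply $y\in V_2$. Put $\omega=\curl\sigma(y)$, so that $y=B\omega$ and $-\nu\curl\Delta y=\gamma(\omega-\curl y)$. In \eqref{weak} it suffices to take $v=\nabla^\perp\theta$ with $\theta\in C_c^\infty(\Omega)$. By \eqref{ibp}, equation \eqref{weak} is therefore equivalent to
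$$\omega=R_y(\gamma\curl y+\curl u).$$
This proves the first assertion and, by Lemma \ref{cont}, the last one.

Taking $v=y$ in \eqref{weak} gives $\nu\|\nabla y\|_2\le c\|u\|_2$. By \eqref{H3} and Lemma \ref{cont},
$$
\alpha\|y\|_{H^3}\le c\|\curl y-\omega\|_2\le c\big(2\|\curl y\|_2+\gamma^{-1}\|\curl u\|_2\big).
$$
This is the first estimate. The second follows from it, since $\mu(y)\le\|\nabla y\|_\infty$ and, by Agmon's inequality, $\|\nabla y\|_\infty\le c\|\nabla y\|_2^{1/2}\|y\|_{H^3}^{1/2}\le c\|y\|_{H^3}$.
\end{proof}

\section{Analysis of the control-to-state relation}

In this section and the next, $(\bar u,\bar y)$ is a solution of \eqref{state} satisfying $(H_r)$. We set $\bar\omega=\curl\sigma(\bar y)\in L^r(\Omega)$ and
$$
\varphi_v=R_{-\bar y}\,\theta_v\qquad\mbox{for }v\in V .
$$
Choose $q$ with $\max(1,\We(\bar y))<q'<r$. By Lemma \ref{reg}, the injective map $v\mapsto\varphi_v$ is compact from $V$ to $W^{1,q}_0(\Omega)$. The exponent $s$ given by $\frac1r+\frac1s+\frac1q=1$ is finite, so $V\subset L^s(\Omega)$. We can thus define bounded operators $S:\Hc\to V$ and $K:V\to V$ by
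\begin{equation}\label{SK}
\langle Sw,v\rangle=(\curl w,\varphi_v),\qquad\langle Kz,v\rangle=\gamma(\curl z,\varphi_v)+(\bar\omega z,\nabla\varphi_v).
\end{equation}
Since $\|K^*v\|_V\le C\|\nabla\varphi_v\|_q$, the operator $K$ is compact. Hence $T=I-K$ is a Fredholm operator of index zero.

\begin{proposition}\label{diff}
The map $\Phi$ is Fr\'echet differentiable at $(\bar u,\bar y)$, and
$$
\Phi(\bar u+w,\bar y+z)=\bar y+Sw+Kz+o\big(\|w\|_{\Hc}+\|z\|_V\big).
$$
\end{proposition}

\begin{proof}
Put $g=\gamma\curl\bar y+\curl\bar u\in L^r(\Omega)$ and $\omega_z=R_{\bar y+z}\,g$, so that $\omega_0=\bar\omega$. Then
\begin{equation}\label{split}
\Phi(\bar u+w,\bar y+z)-\bar y=B(\omega_z-\bar\omega)+BR_{\bar y+z}(\gamma\curl z+\curl w).
\end{equation}
Since $\omega_z(\bar y+z)\in L^{q'}(\Omega)$ and $W^{1,q}_0(\Omega)\subset L^2(\Omega)$, the equation for $\omega_z$ can be tested with $\varphi_v$. Using $\gamma\varphi_v-\bar y\cdot\nabla\varphi_v=\theta_v$, we find
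$$(\omega_z,\theta_v)=(g,\varphi_v)+(\omega_zz,\nabla\varphi_v).$$
Subtracting the same identity for $z=0$ gives
$$
\big|\langle B(\omega_z-\bar\omega),v\rangle-(\bar\omega z,\nabla\varphi_v)\big|\le\|\omega_z-\bar\omega\|_r\|z\|_s\|\nabla\varphi_v\|_q\le C\|\omega_z-\bar\omega\|_r\|z\|_V\|v\|_V .
$$
By Lemma \ref{cont}, $\|\omega_z-\bar\omega\|_r\to0$ as $z\to0$ in $V$.

Consider now the last term of \eqref{split}. As $z\to0$, the operators $R_{-\bar y-z}$ stay bounded on $L^2(\Omega)$ and converge pointwise to $R_{-\bar y}$. Since $B^*$ is compact, $R_{-\bar y-z}B^*\to R_{-\bar y}B^*$ in operator norm. Taking adjoints, we get $BR_{\bar y+z}\to BR_{\bar y}$ in operator norm. Finally, $\langle BR_{\bar y}h,v\rangle=(h,\varphi_v)$ for $h\in L^2(\Omega)$. The expansion now follows from \eqref{SK}.
\end{proof}

\begin{corollary}\label{expansion}
Assume that $T$ is invertible. If $(\bar u+w,\bar y+z)$ solves \eqref{state} and $(w,z)$ is small enough in $\Hc\times V$, then $\|z\|_V\le C\|w\|_{\Hc}$ and $Tz=Sw+o(\|w\|_{\Hc})$.
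\end{corollary}

\begin{proof}
We have $Tz=Sw+o(\|w\|_{\Hc}+\|z\|_V)$. Apply $T^{-1}$ and absorb the term $o(\|z\|_V)$.
\end{proof}

\section{Adjoint equation}

For $z\in V_\infty$, the field
$$
Lz=-\nu\Delta z+\curl\sigma(z)\times\bar y+\bar\omega\times z
$$
belongs to $L^r(\Omega)$. Equation \eqref{adj} is the formal transpose of this linearized operator.

\begin{definition}\label{defadj}
Let $f\in L^2(\Omega)$. A solution of \eqref{adj} is a field $p=\nabla^\perp\varphi$, with $\varphi\in W^{1,m}_0(\Omega)$ for some $r'<m<\infty$, such that
$$
(p,Lz)=(f,z)\qquad\mbox{for all }z\in V_\infty .
$$
\end{definition}

Let us compare this with \cite[Definition 6.1]{A}. If $p\in V$, an integration by parts (\cite[Lemma 3.3]{A}) gives
$$
(p,Lz)=\nu(\nabla p,\nabla z)+(p\cdot\nabla z-z\cdot\nabla p,\sigma(\bar y))+(p\cdot\nabla\bar y-\bar y\cdot\nabla p,\sigma(z)).
$$
The right-hand side is the form used in \cite{A}, and it is continuous in $z\in V\cap H^2(\Omega)$. Now $V_\infty=B(L^\infty(\Omega))$ is dense in $V_2$, and $V_2$ is dense in $V\cap H^2(\Omega)$ because it contains the Stokes eigenfunctions. So the two definitions agree for $p\in V$.

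\begin{proposition}\label{equiv}
A field $p$ solves \eqref{adj} if and only if $p=\nabla^\perp\varphi_v$ for some $v\in V$ such that
\begin{equation}\label{Tstar}
\langle Tz,v\rangle=(f,z)\qquad\mbox{for all }z\in V .
\end{equation}
In particular, the notion of solution does not depend on the choice of $r$ in $(H_r)$. The pair $(\bar u,\bar y)$ is nondegenerate if and only if $T$ is invertible, and then \eqref{adj} has exactly one solution for each $f$.
\end{proposition}

\begin{proof}
Let $\varphi\in W^{1,m}_0(\Omega)$ with $m>r'$, and put $\theta=\gamma\varphi-\bar y\cdot\nabla\varphi\in L^m(\Omega)$. For $z=B\zeta$ with $\zeta\in L^\infty(\Omega)$, the identities \eqref{ibp} give
\begin{equation}\label{green}
(\nabla^\perp\varphi,Lz)=(\zeta,\theta)-\gamma(\curl z,\varphi)-(\bar\omega z,\nabla\varphi).
\end{equation}
If $\varphi=\varphi_v$, then $\theta=\theta_v$ and the right-hand side equals $\langle Tz,v\rangle$. Thus \eqref{Tstar} yields a solution.

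Conversely, let $\nabla^\perp\varphi$ be a solution. Since $\frac1r+\frac1m<1$, the Riesz theorem provides $v\in V$ with
\begin{equation}\label{stokes}
\langle z,v\rangle=(f,z)+\gamma(\curl z,\varphi)+(\bar\omega z,\nabla\varphi)\qquad\mbox{for all }z\in V .
\end{equation}
By \eqref{green}, $(\zeta,\theta)=\langle B\zeta,v\rangle=(\zeta,\theta_v)$ for all $\zeta\in L^\infty(\Omega)$. Hence $\theta=\theta_v$, and $\varphi=\varphi_v$ by Lemma \ref{GSlem}. Now \eqref{stokes} is exactly \eqref{Tstar}. The remaining assertions hold because $T$ does not depend on $r$ and has index zero, and because $v\mapsto\varphi_v$ is injective.
\end{proof}

\begin{proposition}\label{adjreg}
Let $p=\nabla^\perp\varphi$ solve \eqref{adj}. Then $\varphi\in W^{1,m}_0(\Omega)$ whenever $1<m<\infty$ and $\We(\bar y)<m'$. If $\We(\bar y)<\frac23$, then $p\in V$.
\end{proposition}

\begin{proof}
We have $\varphi=\varphi_v$, so the first assertion follows from Lemma \ref{reg} $i)$. If $\We(\bar y)<\frac23$, it holds for all finite $m$. By \eqref{stokes}, $v\in V$ is a weak solution of the Stokes system
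$$
-\alpha\Delta v+\nabla\pi=f+\gamma p+\bar\omega\nabla\varphi-v .
$$
The right-hand side is in $L^\ell(\Omega)$ for every $1<\ell<2$. In a $C^2$ domain this implies $v\in W^{2,\ell}(\Omega)$ \cite[Theorem IV.6.1]{G}. By Sobolev embedding, $\theta_v\in W^{2,k}(\Omega)\cap H^2_0(\Omega)=W^{2,k}_0(\Omega)$ for every $2<k<\infty$. Lemma \ref{reg} $ii)$ gives $\varphi\in H^2_0(\Omega)$.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of the necessary optimality conditions}

We prove the multiplier rule with an additional scalar variable, which will also serve for Theorem \ref{qual}.

\begin{proposition}\label{rule}
Let $(\bar u,\bar y)$ solve \eqref{state} and satisfy $(H_r)$. Let $\mathcal C\subset\Hc\times\R$ be a convex set containing $\{\bar u\}\times[0,\infty)$. Assume that $J(u,y)+s\ge J(\bar u,\bar y)$ whenever $(u,s)\in\mathcal C$ and $(u,y)$ is a solution of \eqref{state} close enough to $(\bar u,\bar y)$. Then there exist $\lambda_0\ge0$ and $v\in V$, not both zero, such that \eqref{Tstar} holds with $f=\lambda_0(\bar y-y_d)$ and
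\begin{equation}\label{vis}
(\varphi_v,\curl(u-\bar u))+\lambda_0\lambda(\bar u,u-\bar u)+\lambda_0s\ge0\qquad\mbox{for all }(u,s)\in\mathcal C .
\end{equation}
\end{proposition}

\begin{proof}
Let $F=\ker T^*$. This space is finite-dimensional, and $V$ is the orthogonal sum of $T(V)$ and $F$. Introduce the convex cones
$$
\mathcal D=\{t(u-\bar u,s)\mid t\ge0,\ (u,s)\in\mathcal C\},\qquad
\mathcal E=\{(w,s,z)\in\mathcal D\times V\mid Tz-Sw\in F\}
$$
and the linear maps
$$
j(w,s,z)=(\bar y-y_d,z)+\lambda(\bar u,w)+s,\qquad\Psi(w,s,z)=\big(j(w,s,z),\,Tz-Sw\big).
$$

\noindent{\it Step 1. The cone $\Psi(\mathcal E)$ is not all of $\R\times F$.} Suppose that it is. Let $(n_i)$ be an orthonormal basis of $F$. Choose $e_0,e_i,\tilde e_i\in\mathcal E$ with
$$\Psi e_0=(-1,0),\qquad\Psi e_i=(0,n_i),\qquad\Psi\tilde e_i=(0,-n_i).$$
Since $T$ has index zero, there is an operator $P$ that maps $\ker T$ isometrically onto $F$ and vanishes on $(\ker T)^\perp$. Then $T+P$ is an isomorphism of $V$. For $\xi$ in the closed unit ball of $V$, set
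$$
(w_\xi,s_\xi,z_\xi)=e_0+\sum_i\big(\langle P\xi,n_i\rangle^+e_i+\langle P\xi,n_i\rangle^-\tilde e_i\big),
$$
where $a^\pm=\max(\pm a,0)$. This element depends continuously on $\xi$, stays in a bounded subset of a finite-dimensional space, and is mapped by $\Psi$ to $(-1,P\xi)$. For $t>0$, put
$$
u=\bar u+tw_\xi,\qquad y=\bar y+t(z_\xi+\xi).
$$
The coefficients in the sum are nonnegative and bounded. By convexity, $(u,ts_\xi)\in\mathcal C$ for small $t$, uniformly in $\xi$. Define
$$
E_t(\xi)=t^{-1}\big(\Phi(u,y)-\bar y\big)-Sw_\xi-K(z_\xi+\xi).
$$
The map $E_t$ is continuous and has relatively compact range. By Proposition \ref{diff}, it tends to zero uniformly on the unit ball as $t\to0$. Moreover,
$$
t^{-1}\big(y-\Phi(u,y)\big)=Tz_\xi-Sw_\xi+T\xi-E_t(\xi)=(T+P)\xi-E_t(\xi).
$$
For small $t$, Schauder's theorem gives a fixed point $\xi_t$ of $(T+P)^{-1}E_t$ in the unit ball, and $\xi_t\to0$. The corresponding pair $(u,y)$ solves \eqref{state} and tends to $(\bar u,\bar y)$. However,
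$$
J(u,y)+ts_{\xi_t}-J(\bar u,\bar y)=-t+t(\bar y-y_d,\xi_t)+O(t^2)<0
$$
for small $t$. This contradicts the hypothesis.

\medskip\noindent{\it Step 2. Separation.} A convex cone that does not fill a finite-dimensional space lies in a closed half-space. Hence there is a nonzero $(\lambda_0,n)\in\R\times F$ such that
\begin{equation}\label{sep}
\lambda_0\,j(w,s,z)-\langle Tz-Sw,n\rangle\ge0\qquad\mbox{for all }(w,s,z)\in\mathcal E .
\end{equation}
The choice $(0,1,0)$ gives $\lambda_0\ge0$. The choices $(0,0,\pm z)$ with $z\in\ker T$ show that $z\mapsto\lambda_0(\bar y-y_d,z)$ vanishes on $\ker T$. By the Fredholm alternative, \eqref{Tstar} with $f=\lambda_0(\bar y-y_d)$ has a solution $v_0\in F^\perp$. Then $v=v_0+n$ is also a solution, and $(\lambda_0,v)\ne(0,0)$.

Given $(w,s)\in\mathcal D$, choose $z\in V$ with $Tz-Sw\in F$. Then
$$
\langle Tz-Sw,n\rangle=\langle Tz-Sw,v\rangle=\lambda_0(\bar y-y_d,z)-(\curl w,\varphi_v).
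$$
Inserting this in \eqref{sep} gives \eqref{vis}.
\end{proof}

To prove Theorem \ref{main}, apply Proposition \ref{rule} with $\mathcal C=U_{ad}\times[0,\infty)$. Divide by $\lambda_0$ if it is positive, set $\bar\varphi=\varphi_v$, and take $s=0$ in \eqref{vis}. Proposition \ref{equiv} shows that $\bar p=\nabla^\perp\bar\varphi$ solves \eqref{adj}, and $\bar p\ne0$ if $v\ne0$. Assertions $i)$ and $ii)$ follow from Proposition \ref{adjreg}.

For Corollary \ref{cor} $i)$, note that $\We(\bar y)$ is finite, so $(H_r)$ holds for large $r$. In part $ii)$, estimate \eqref{apriori} gives $\We(\bar y)<\frac23$ for a suitable $c_0$, so $(H_2)$ holds.\hfill$\square$

\subsection{Proof of the qualified optimality conditions}

We prove the three parts of Theorem \ref{qual} in turn.

\medskip\noindent$i)$ If $\lambda_0=0$, nondegeneracy forces $\bar p=0$, which is excluded. Uniqueness follows from Proposition \ref{equiv}.

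\medskip\noindent$ii)$ For $\bar\kappa$ large enough, \eqref{small} and \eqref{apriori} give $\We(\bar y)<\frac23$. Let $p=\nabla^\perp\varphi$, with $\varphi=\varphi_v$, solve \eqref{adj} for $f=0$. By Proposition \ref{adjreg}, $\varphi\in H^2_0(\Omega)$. Hence $\eta=\bar y\cdot\nabla\varphi=\gamma\varphi-\theta_v$ also belongs to $H^2_0(\Omega)$.

Take $z=p$ in \eqref{stokes}. Since $p\cdot\nabla\varphi=0$, we get $\langle p,v\rangle=\gamma\|p\|_2^2$. As $v=\gamma p-\nabla^\perp\eta$, this means
$$
\nu\|\Delta\varphi\|_2^2=-(\eta,\Delta\varphi)+\alpha(\Delta\eta,\Delta\varphi).
$$
In the sense of distributions,
$$\Delta\eta=\bar y\cdot\nabla\Delta\varphi+2\nabla\bar y:D^2\varphi+\Delta\bar y\cdot\nabla\varphi .$$
The left-hand side and the last two terms are in $L^2(\Omega)$. So $\bar y\cdot\nabla\Delta\varphi\in L^2(\Omega)$, and by Lemma \ref{GSlem} it is orthogonal to $\Delta\varphi$. Using $\|\nabla\varphi\|_4+\|D^2\varphi\|_2\le c\|\Delta\varphi\|_2$ and \eqref{apriori}, we obtain
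$$
\nu\|\Delta\varphi\|_2^2\le c\big(\|\bar y\|_4+\alpha\|\nabla\bar y\|_\infty+\alpha\|\Delta\bar y\|_4\big)\|\Delta\varphi\|_2^2\le\frac c\nu N(\bar u)\|\Delta\varphi\|_2^2 .
$$
If $\bar\kappa\ge c$, then $\varphi=0$.

\medskip\noindent$iii)$ Let $I(M)$ be the infimum of $(P_\alpha)$ for $U_{ad}=MU$. The function $I$ is finite, nonnegative and nonincreasing, so it is differentiable almost everywhere. At a point $M$ of differentiability there is $k>0$ such that $I(M+t)\ge I(M)-kt$ for all $t\ge0$. A global solution satisfying $(H_r)$ then meets the hypotheses of Proposition \ref{rule} with the convex set
$$
\mathcal C=\{(u,s)\mid s\ge0,\ u\in(M+s/k)U\}.
$$
Suppose that $\lambda_0=0$. Then \eqref{vis} gives $(\varphi_v,t\curl u)\ge(\varphi_v,\curl\bar u)$ for all $t\ge0$ and $u\in U$. By the density assumption, $(\varphi_v,\cdot)$ is bounded below on $L^2(\Omega)$. Thus $\varphi_v=0$ and $v=0$, which is excluded. Hence $\lambda_0>0$, and we finish as in the proof of Theorem \ref{main}.\hfill$\square$

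\subsection{Optimality of the thresholds}

To prove Theorem \ref{sharp}, we choose the state first, then the adjoint state, and finally the data of the control problem.

\medskip\noindent{\it Step 1. The state.} Assume that $0\in\Omega$. Take an odd function $h\in C_c^\infty(\R)$ such that $(\mathrm{supp}\,h)^2\subset\Omega$, $|h'|\le1$, and $h(s)=s$ on some interval $[-\delta,\delta]$. We also require that on $[0,\infty)$ the function $h$ be first nondecreasing and then nonincreasing. Then $hh''\le0$ at every zero of $h'$. Let
$$
\bar y=\nabla^\perp\big(h(x_1)h(x_2)\big)=\big(h(x_1)h'(x_2),\,-h'(x_1)h(x_2)\big).
$$
We have $\bar y=(x_1,-x_2)$ on $[-\delta,\delta]^2$, and
$$
-\det\nabla\bar y=h'(x_1)^2h'(x_2)^2-(hh'')(x_1)\,(hh'')(x_2).
$$
At a zero of $\bar y$, either $h(x_1)h(x_2)=0$ or $h'(x_1)=h'(x_2)=0$. In both cases the last product is nonnegative. Thus $\mu(\bar y)=1$, the maximum being attained at the origin.

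For $\gamma>0$, put $\nu=\alpha\gamma$ and $\bar u=-\nu\Delta\bar y+\curl\sigma(\bar y)\times\bar y$. The smooth pair $(\bar u,\bar y)$ solves \eqref{state}, has $W=\We(\bar y)=1/\gamma$, and satisfies $(H_r)$ for large $r$.

The function $\bar\omega$ is bounded and independent of $\gamma$. The growth rate in \eqref{W1q} can be made arbitrarily small by taking $q$ and $m$ close to $1$ and $\varepsilon$ small. Hence \eqref{laplace} and \eqref{SK} define a holomorphic family of compact operators $K=K_\gamma$ on the complexification of $V$, for $\mathrm{Re}\,\gamma>0$. Since $N(\bar u)\le C(1+\nu)$, condition \eqref{small} holds for large real $\gamma$, and then $I-K_\gamma$ is invertible by Theorem \ref{qual} $ii)$. By the analytic Fredholm theorem \cite[Theorem VI.14]{RS}, $I-K_\gamma$ is invertible outside a set with no accumulation point in the half-plane. We fix $\gamma\in(0,\frac32]$ outside this set, so that $(\bar u,\bar y)$ is nondegenerate.

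\medskip\noindent{\it Step 2. The adjoint state.} Choose $v\in V$ such that $\theta_v\in C_c^\infty(\Omega\cap\{x_1>0\})$, $\theta_v\ge0$, and $\theta_v\ge1$ on $[\delta/e,\delta]\times[-\delta,\delta]$. The set $\{x_1\le0\}$ is invariant under the flow, so $\varphi_v=0$ there. Let $x\in Q=(0,\delta/e)\times(-\delta,\delta)$ and $\tau=\log(\delta/x_1)$. Then $X_tx=(e^tx_1,e^{-t}x_2)$ for $0\le t\le\tau$, and \eqref{laplace} gives
$$\varphi_v(x)\ge\int_{\tau-1}^\tau e^{-\gamma t}\,dt\ge(x_1/\delta)^\gamma .$$
In particular, for some $a>0$,
\begin{equation}\label{cusp}
\varphi_v(x_1,x_2)-\varphi_v(0,x_2)\ge a\,x_1^\gamma\qquad\mbox{in }Q .
\end{equation}

Suppose first that $1\le\gamma\le\frac32$. By Lemma \ref{reg}, $\nabla\varphi_v\in L^2(\Omega)$. So $v$ satisfies \eqref{Tstar} with
$$f=\sigma(v)-\gamma\nabla^\perp\varphi_v-\bar\omega\nabla\varphi_v\in L^2(\Omega).$$
Since $\varphi_v$ vanishes for $x_1\le0$, Hardy's inequality shows that $\varphi_v\in H^2(\Omega)$ would imply $x_1^{-2}\varphi_v\in L^2(Q)$. This is impossible for $\gamma\le\frac32$. Hence $p=\nabla^\perp\varphi_v\notin H^1(\Omega)$. The assertion about $L^q$ is empty in this case, since $W\le1$.

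Suppose next that $\gamma<1$, and fix $\gamma<\beta<1$. For any $\tilde v\in V$ and $x\in Q$, the embedding $H^2(\Omega)\subset C^{0,\beta}(\overline\Omega)$ and \eqref{laplace} give
$$
|\varphi_{\tilde v}(x_1,x_2)-\varphi_{\tilde v}(0,x_2)|\le C\|\tilde v\|_V\Big(\int_0^\tau e^{-\gamma t}(e^tx_1)^\beta\,dt+e^{-\gamma\tau}\Big)\le C\|\tilde v\|_V\,x_1^\gamma .
$$
Thus \eqref{cusp} persists, with a smaller $a$, under small perturbations of $v$ in $V$. Since $T$ is invertible and the functionals $(f,\cdot)$ with $f\in L^2(\Omega)$ are dense in $V'$, we may assume that $v$ satisfies \eqref{Tstar} for some $f\in L^2(\Omega)$. The function $\varphi_v$ is continuous by \eqref{laplace}. If $p=\nabla^\perp\varphi_v$ is in $L^q(\Omega)$, then Hardy's inequality and \eqref{cusp} give $x_1^{\gamma-1}\in L^q(Q)$, that is, $W<q'$. As $W>1$, this fails for large $q$, so also $p\notin H^1(\Omega)$.

\medskip\noindent{\it Step 3. The control problem.} The set of states associated with $\bar u$ is compact in $V$ by Proposition \ref{fixed}, and $\bar y$ is isolated in it by Corollary \ref{expansion}. So there is $d>0$ such that every other state $y$ for $\bar u$ satisfies $\|y-\bar y\|_2\ge d$. Multiply $v$ and $f$ by a small positive constant so that $\|f\|_2<d/2$, and set $y_d=\bar y-f$. Then $\bar y$ is the unique minimizer of $J(\bar u,\cdot)$ among these states, and its adjoint state is $p$.

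The functional $\ell(w)=(\varphi_v,\curl w)+\lambda(\bar u,w)$ on $\Hc$ is nonzero, since otherwise $p=-\lambda\bar u$ would be smooth. Therefore the closed bounded convex sets
$$
U_k=\Big\{\bar u+w\ \Big|\ \|w\|_{\Hc}\le\tfrac1k,\quad\ell(w)\ge\tfrac12\|\ell\|\,\|w\|_{\Hc}\Big\}
$$
have nonempty interior. We claim that $(\bar u,\bar y)$ is the unique solution of $(P_\alpha)$ for $U_{ad}=U_k$ and some $k$.

Otherwise, for each $k$ there is an admissible pair $(\bar u+w_k,\bar y+z_k)\ne(\bar u,\bar y)$ with cost at most $J(\bar u,\bar y)$. By \eqref{apriori} and the continuity of $\Phi$, a subsequence of $\bar y+z_k$ converges in $V$ to a state for $\bar u$ with cost at most $J(\bar u,\bar y)$. This state must be $\bar y$. Along the subsequence, Corollary \ref{expansion} shows that $w_k\ne0$ for large $k$. Since $(f,z_k)=\langle Tz_k,v\rangle$, the same corollary gives
$$
J(\bar u+w_k,\bar y+z_k)-J(\bar u,\bar y)=\ell(w_k)+o\big(\|w_k\|_{\Hc}\big)>0
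$$
for large $k$. This contradiction completes the proof.\hfill$\square$

\end{document}
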